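\documentclass[a4paper]{article}

\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,comma,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark*}{Remark}
\newtheorem*{assumption*}{Assumption A}

\newcommand{\argmin}{\operatorname*{\arg\min}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\betaAL}{\hat\beta_{\textnormal{\tiny AL}}}
\newcommand{\betaLS}{\hat\beta_{\textnormal{\tiny LS}}}
\setlist[enumerate]{label=(\alph{enumi})}

\begin{document}

\title{The 0--1 Law for Adaptive Lasso Confidence Regions in Growing
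Dimension: A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study confidence regions centered at the adaptive Lasso estimator in a
linear model whose dimension $p \leq n$ may grow with the sample size. For
fixed $p$, \cite{AS} found a set $\M$ that obeys a 0--1 law: slightly larger
sets have uniform asymptotic coverage 1, and slightly smaller sets have uniform
asymptotic coverage 0. We determine when this law holds in growing dimension.
For Gaussian errors, well-conditioned regressors and tuning parameters of a
common order $\lambda^*$, it holds if and only if an explicit index $\tau$ of
the corners of $\M$ tends to zero. Upper and lower bounds in finite samples
show that $\tau$ is the order of the enlargement needed for high coverage. The
threshold for $\lambda^*$ always lies between $\log p$ and $p$, and both ends
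occur. For independent Gaussian regressors it is $\log p + p^2/n$, and for
diverging $\lambda^*$ of smaller order no fixed multiple of $\M$ has asymptotic
coverage above $1/2$. For fixed $p$, we also give a necessary and sufficient
condition that covers all full-rank designs and all positive tuning parameters.
\end{abstract}

\section{Introduction} \label{sec:intro}

The Lasso of \cite{Tibshirani96} estimates a regression model and selects its
variables by solving a single convex problem. In the adaptive Lasso of
\cite{Zou06}, each coefficient is penalized in inverse proportion to a pilot
estimate. This variant is widely used in statistics and econometrics because it
can be tuned to select the correct model with probability tending to one.

Inference based on an estimator tuned in this way is delicate, since its
distribution converges non-uniformly in the parameter \citep{PS09} and valid
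confidence sets have to be large \citep{Poetscher09}. \cite{PS10} compute the
minimal coverage of intervals for orthogonal regressors. \cite{Schneider16}
allows the number of regressors to diverge, for intervals based on
componentwise thresholding, and \cite{ES18} treat joint regions for the
ordinary Lasso. Our starting point is Theorem~9 of \cite{AS}, which concerns
the adaptive Lasso with correlated regressors. It identifies a compact set $\M$
at which the uniform asymptotic coverage jumps from 0 to 1, and it requires the
largest tuning parameter $\lambda^*$ to diverge, however slowly. \cite{RS26}
construct regions of the same kind for cointegrating regressions. Both papers
keep the number $p$ of regressors fixed. The finite-sample bound in Lemma~13 of
\cite{AS} can be applied when $p$ grows, but for well-conditioned designs it
yields the coverage-one half of the law only if $\lambda^*/p^2 \to \infty$.

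\smallskip

In this paper, we let $p$ grow at any rate up to $n$ and ask exactly when the
0--1 law holds. We assume Gaussian errors, a bounded condition number and
comparable tuning parameters, and show that the law is equivalent to
$\tau \to 0$ for a deterministic index $\tau$. It follows that
$\lambda^*/\log p \to \infty$ is always necessary and that
$\lambda^*/p \to \infty$ is always sufficient. For independent standard normal
regressors with $p/n$ bounded away from one, the criterion becomes
$$
\frac{\lambda^*}{1 + \log p + p^2/n} \longrightarrow \infty .
$$
The term $p^2/n$ has no counterpart for orthogonal regressors, and it can
dominate even when $X'X/n$ approaches the identity in spectral norm. In
particular, if $p$ is proportional to $n$, the law fails whenever
$\lambda^*/n \to 0$.

\smallskip

The reason is geometric. The set $\M$ is in general not convex, and in high
dimensions many small correlations can add up to produce long, thin tips. For
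suitable parameters, the bias carries the estimation error into a tip, and the
noise then pushes it out sideways. Two difficulties arise in turning this into
an exact criterion. The bias depends on the noise, and bounding it by its worst
case loses a logarithmic factor. We avoid this loss by resampling the noise in
one direction at a time. For the converse, the error has to be placed near many
faces of $\M$ at once, which we achieve with a randomized parameter close to a
multiple of a corner of $\M$.

\smallskip

Section~\ref{sec:setting} fixes the model and the notation, and
Section~\ref{sec:shape} describes the corners of $\M$. The main theorem is in
Section~\ref{sec:coverage}. We translate it into conditions on the tuning
parameter in Section~\ref{sec:thresholds} and turn to arbitrary designs and
tuning schemes in Section~\ref{sec:general}. Section~\ref{sec:summary}
concludes. The proofs are collected in Appendix~\ref{sec:proofs}.

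\section{Setting and Notation} \label{sec:setting}

Let
$$
y = X\beta + \eps,
$$
where $X \in \R^{n \times p}$ is non-random with rank $p$, and the components
of $\eps$ are independent and identically distributed with mean zero and fixed
variance $\sigma^2 \in (0,\infty)$. We write $G = X'X$ and
$G^{jj} = (G^{-1})_{jj}$. With $D = \diag(G_{11},\dots,G_{pp})^{1/2}$, the
matrix $R = D^{-1}GD^{-1}$ contains the uncentered correlations of the
regressors. The tuning parameters $\lambda_1,\dots,\lambda_p$ are positive, and
$\lambda^*$ is their maximum. For $b \in \R^p$, put
$$
T(b) = \argmin_{t \in \R^p} \Big\{ (t-b)'G(t-b) +
2\sum_{j=1}^p \lambda_j \frac{|t_j|}{|b_j|} \Big\}, \qquad h(b) = T(b) - b,
$$
where $t_j = 0$ is imposed if $b_j = 0$. The adaptive Lasso estimator is
$\betaAL = T(\betaLS)$, where $\betaLS = G^{-1}X'y$ is the least-squares (LS)
estimator. For a Borel set $\C \subseteq \R^p$, the minimal coverage is
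$$
\pi(\C) = \inf_{\beta \in \R^p} \P_\beta(\beta \in \betaAL - \C).
$$

With $q_j(m) = m_j(Gm)_j$, define for $d > 0$
$$
\M_d = \{m \in \R^p : q_j(m) \leq d\lambda_j \text{ for } j = 1,\dots,p\},
\qquad \M = \M_1 .
$$
Then $\M_d = \sqrt{d}\,\M$, and $\M$ is compact because
$m'Gm \leq \sum_j \lambda_j$ on it. We absorb the rate of convergence into the
set, so that our $\M_d$ is $(\lambda^*/n)^{1/2}\widehat{\M}_d$ in the notation
of \cite{AS}. In asymptotic statements, $p$, $X$ and the $\lambda_j$ depend on
$n$. We say that \emph{the 0--1 law holds} if
$$
\lim_{n \to \infty} \pi(\M_d) =
\begin{cases} 1 & \text{for every } d > 1, \\
0 & \text{for every } 0 < d < 1. \end{cases}
$$
Suppose that $p$ is fixed, that $X'X/n$ has a positive definite limit and that
the ratios $\lambda_j/\lambda^*$ have positive limits. Then this is the
conclusion of Theorem~9 in \cite{AS}, because the dilations of their limiting
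set by factors greater than one form a basis of its neighborhoods. The
following assumption is a version of these conditions for growing dimension.

\begin{assumption*}
The errors are Gaussian. For a constant $K \geq 1$ not depending on $n$, all
eigenvalues of $R$ lie in $[1/K,K]$, and $\lambda_j \geq \lambda^*/K$ for all
$j$.
\end{assumption*}

The letters $c$ and $C$ denote positive constants that depend only on $K$ and
may change from line to line. We write $\|\cdot\|$ for the Euclidean and the
spectral norm, and $\ell_k = 1 + \log k$. The absolute values of the components
of $x \in \R^p$, in decreasing order, are $x_{(1)} \geq \dots \geq x_{(p)}$.

\section{Relationship to the LS estimator and the corners of $\M$}
\label{sec:shape}

By the subgradient conditions, $t = T(b)$ if and only if $g = G(t-b)$
satisfies, for all $j$,
\begin{equation} \label{eq:KKT}
|g_j b_j| \leq \lambda_j, \qquad
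g_j|b_j| = -\lambda_j \sgn(t_j) \;\text{ if } t_j \neq 0 .
\end{equation}
In particular $t_jg_j \leq 0$, so that $(t_j - b_j)g_j \leq \lambda_j$. Hence,
for all $b$,
\begin{equation} \label{eq:basic}
h(b) \in \M, \qquad\quad
T(b) = 0 \iff |q_j(b)| \leq \lambda_j \text{ for all } j .
\end{equation}
The first statement says that $\betaAL - \betaLS \in \M$ and is Lemma~1 of
\cite{AS}. We call $v$ a \emph{corner} of $\M$ if $q_j(v) = \lambda_j$ for all
$j$.

\begin{proposition}[Corners] \label{prop:corners}
For every design and all positive tuning parameters, the following holds.
\begin{enumerate}
\item Each open orthant contains exactly one corner, namely the minimizer of
$\frac12 m'Gm - \sum_j \lambda_j \log|m_j|$ over that orthant.
\item $\M$ and the set of its $2^p$ corners have the same convex hull.
\item Some corner $v$ satisfies $(Gv)_j^2 \leq \lambda_j G_{jj}$ for all $j$.
\end{enumerate}
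\end{proposition}

The corners are known as inverse eigenvectors in work on plank and polarization
problems \citep{Ball01,LLR08,OM21}. Part (a) is familiar there, and part (c) is
an instance of the sign-flipping argument of \cite{Bang51}. We include the
short proofs.

\section{Confidence regions -- coverage in growing dimension}
\label{sec:coverage}

We measure the tips of $\M$ by the index
$$
\tau = \frac{\sigma}{\lambda^*}\, \max_{m \in \M} \|Dm\|_\star,
\qquad \text{where} \quad
\|x\|_\star = \max_{1 \leq k \leq p}
\Big( \frac{\ell_k}{k} \sum_{l=1}^k x_{(l)}^2 \Big)^{1/2}.
$$
Since $\|\cdot\|_\star$ is a norm, Proposition~\ref{prop:corners} shows that
the maximum is attained at a corner. Up to universal factors, $\|x\|_\star$
equals $\max_k \sqrt{\ell_k}\,x_{(k)}$, which is the order of
$\E\max_j |x_jN_j|$ for independent standard normal $N_j$ \citep{vH17}. Thus
$\tau$ accounts both for the size of the large components of a corner and for
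their number.

\begin{theorem}[Coverage in any dimension] \label{thm:main}
Under Assumption A, the following holds for all $n$, all $p \leq n$ and all
$0 < \delta \leq 1$.
\begin{enumerate}
\item $\pi(\M_{1+\delta}) \geq 1 - C\exp(-c\delta^2/\tau^2)$.
\item $\pi(\C) \leq C\exp(-c\delta^2/\tau^2)$ for every Borel set $\C$ that
misses $\sqrt{1-\delta}\,v$ for some corner $v$. This applies to $\M_d$ with
$d < 1-\delta$, and to every convex Borel set that does not contain
$\sqrt{1-\delta}\,\M$.
\item $\pi(\M_d) \leq 1-c$ for $d = 1 + c\min(\tau,1)$.
\item Along any sequence of models with $p \to \infty$, we have
$\pi(\M_{d_n}) \to 0$ for $d_n = 1 + c\,\sigma(\ell_p/\lambda^*)^{1/2}$.
\end{enumerate}
\end{theorem}

Parts (a) to (c) immediately give the announced criterion.

\begin{corollary}[0--1 law] \label{cor:law}
Under Assumption A, the 0--1 law holds if and only if $\tau \to 0$.
\end{corollary}

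They also locate the transition. For $\alpha < c$, let $d_\alpha$ be the
infimum of all $d$ with $\pi(\M_d) \geq 1-\alpha$. Then
$$
c\,\tau \;\leq\; d_\alpha - 1 \;\leq\; C\tau\sqrt{\log(C/\alpha)}
$$
whenever the right-hand side is at most one. For fixed $p$, the index $\tau$
has order $(\lambda^*)^{-1/2}$, and we recover the scale that appears in
Theorem~10 of \cite{AS}.

\begin{remark*}
\begin{enumerate}
\item \cite{AS} remark that $\M$ itself has positive asymptotic coverage when
$p$ is fixed. By Theorem~\ref{thm:main}(d), its coverage tends to zero as soon
as $p \to \infty$.
\item Unpenalized components can be minimized out of the objective function.
All our results then apply to the penalized subvector of $\beta$, with $X$
replaced by the residuals from regressing the penalized columns on the
unpenalized ones.
\end{enumerate}
\end{remark*}

\section{Thresholds for the tuning parameter} \label{sec:thresholds}

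The quantity $\Lambda = \lambda^*\tau^2/\sigma^2$ depends only on $R$ and on
the ratios $\lambda_j/\lambda^*$. By Corollary~\ref{cor:law}, the 0--1 law
holds if and only if $\lambda^*/\Lambda \to \infty$, so that $\Lambda$ is the
threshold for the tuning parameter.

\begin{proposition}[Size of the threshold] \label{prop:threshold}
Let Assumption A hold.
\begin{enumerate}
\item We have $c\,\ell_p \leq \Lambda \leq C(\ell_p + p\|R-I\|^2)$. In
particular, $\Lambda \leq Cp$.
\item If $\max_j \sum_{l \neq j} |R_{jl}| \leq r < 1$, then
$\Lambda \leq \ell_p/(1-r)^2$.
\item If some row of $R$ has $k$ off-diagonal entries of absolute value at
least $r > 0$, then $\Lambda \geq c\,k^2r^2$.
\end{enumerate}
\end{proposition}

Diagonally dominant designs therefore have threshold of order $\ell_p$. For
random regressors, the bounds in (a) and (c) match as well, and we can also
describe what happens below the threshold.

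\begin{theorem}[Gaussian regressors] \label{thm:gauss}
Let $p \leq \gamma n$ for a fixed $\gamma < 1$, and let
$\lambda^*/\min_j\lambda_j$ be bounded. Suppose that $X$ has independent
standard normal entries and is independent of the Gaussian errors. Coverage is
computed conditionally on $X$. For almost every sequence of designs, the
following holds.
\begin{enumerate}
\item The 0--1 law holds if and only if $\lambda^*/(\ell_p + p^2/n) \to \infty$.
\item If $\lambda^* \to \infty$ and $\lambda^* = o(\ell_p + p^2/n)$, then
$\limsup_n \pi(\M_d) \leq 1/2$ for every $d > 0$.
\item If $\lambda^* \to \infty$ and $\lambda^* = o(p^2/n)$, then there are
convex sets $\C_n$ with $\pi(\C_n) \to 1$ such that, for every $d > 0$,
$\M_d \not\subseteq \C_n$ for all large $n$.
\end{enumerate}
\end{theorem}

For these designs, the 0--1 law is compatible with the condition
$\lambda^*/n \to 0$ of \cite{AS} exactly when $p = o(n)$. It is compatible with
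the condition $\lambda^*/\sqrt{n} \to 0$ of \cite{Zou06} exactly when
$p = o(n^{3/4})$. Parts (b) and (c) show that rescaling does not repair the law
when $\lambda^* \to \infty$ and $\lambda^* = o(p^2/n)$. Every fixed multiple of
$\M$ is then too thin to be valid at the usual levels, and it also extends
further than a valid region needs to.

\section{Arbitrary designs and tuning} \label{sec:general}

We now drop Assumption A. The regressors may be nearly collinear, the tuning
parameters may be of different orders, and the errors need not be Gaussian.
Define
$$
\rho_j = \frac{\sigma}{\lambda_j} \max_{m \in \M}
\Big( |m_j|\sqrt{G_{jj}} + |(Gm)_j|\sqrt{G^{jj}} \Big),
\qquad \rho = \max_{1 \leq j \leq p} \rho_j .
$$

\begin{theorem}[General designs] \label{thm:general}
\begin{enumerate}
\item Let $0 < \delta \leq 1$ and let $\C$ be as in Theorem~\ref{thm:main}(b).
Then $1 - \pi(\M_{1+\delta})$ and $\pi(\C)$ are both at most
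$8\delta^{-2}\sum_j \rho_j^2$. For Gaussian errors, both are at most
$4\sum_j \exp(-\delta^2/(8\rho_j^2))$, so that $\rho^2\ell_p \to 0$ implies the
0--1 law.
\item Let $p$ be fixed and let $G^{-1/2}X'\eps$ converge in distribution to
$N(0,\sigma^2I)$. Then the 0--1 law holds if and only if $\rho \to 0$.
\end{enumerate}
\end{theorem}

The convergence in (b) holds for any fixed error distribution if the largest
leverage tends to zero. To interpret $\rho$, let $V_j = G_{jj}G^{jj}$ be the
variance inflation factor. The points $(\lambda_i/G_{ii})^{1/2}e_i$, where
$e_i$ is the $i$-th unit vector, belong to $\M$. Together with the
Cauchy--Schwarz inequality, this gives
$$
\frac{\sigma\sqrt{V_j}}{\lambda_j} \max_{i} |R_{ij}|\sqrt{\lambda_i}
\;\leq\; \rho_j \;\leq\;
\frac{2\sigma\sqrt{V_j}}{\lambda_j} \Big(\sum_{i} \lambda_i\Big)^{1/2}.
$$
In the setting of (b) with uniform tuning, the law therefore holds if and only
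if $\lambda^*/\max_j V_j \to \infty$. If instead $X'X/n$ has a positive
definite limit, the law holds whenever $\sqrt{\lambda^*}/\lambda_j \to 0$ for
all $j$, and this condition is necessary if the limit has no zero entries. The
ratios $\lambda_j/\lambda^*$ may tend to zero here. In that case \cite{AS}
obtain coverage one for fixed open supersets of their limiting set, which relax
the $j$-th constraint by an amount of order $\lambda^*$ rather than
$\lambda_j$.

\section{Summary and conclusions} \label{sec:summary}

We have characterized the 0--1 law for adaptive Lasso confidence regions in
well-conditioned Gaussian models of any dimension $p \leq n$. The index $\tau$
decides whether the law holds and, when it does, gives the order of the
enlargement of $\M$ needed for high coverage. The threshold for the tuning
parameter is logarithmic in $p$ for diagonally dominant designs and has order
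$\log p + p^2/n$ for Gaussian designs. Without Assumption A, our condition is
necessary and sufficient for fixed $p$. For growing $p$ we have only a
sufficient condition in that generality.

\appendix
\section{Appendix -- Proofs} \label{sec:proofs}

Replacing $\beta$, $G$ and $\lambda_j$ by $D\beta/\sigma$, $R$ and
$\lambda_j/\sigma^2$ multiplies both estimators and the sets $\M_d$ by
$D/\sigma$. It leaves $\tau$, $\Lambda$ and the $\rho_j$ unchanged. We
therefore assume $\sigma = 1$ and $G = R$, so that $G_{jj} = 1 \leq G^{jj}$. We
write
$$
\lambda = \lambda^*, \qquad
\omega = \max_{m \in \M}\|m\|_\star = \tau\lambda, \qquad
Z = \betaLS - \beta, \qquad W = GZ .
$$
The estimation error is $u = \betaAL - \beta = h(\beta+Z) + Z$. For an index
set $S$, the vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere.
Finally, $\|x\|_G^2 = x'Gx$. Numbered constants keep their values.

\subsection{Proofs for Section~\ref{sec:shape}}

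\begin{proof}[Proof of Proposition~\ref{prop:corners}]
(a) On each open orthant, the function is strictly convex and tends to infinity
at the boundary and at infinity. Its stationary points are the solutions of
$(Gm)_j = \lambda_j/m_j$ for all $j$, that is, the corners.

(b) The convex hull of the compact set $\M$ is generated by its extreme points,
and these lie in $\M$. Let $m \in \M$ not be a corner, so that
$J = \{j : q_j(m) = \lambda_j\}$ has fewer than $p$ elements. Choose $z \neq 0$
with $m_j(Gz)_j + z_j(Gm)_j = 0$ for $j \in J$. For these $j$ we have
$q_j(z) = -\lambda_jz_j^2/m_j^2 \leq 0$, and hence
$q_j(m + tz) = \lambda_j + t^2q_j(z) \leq \lambda_j$. The other constraints are
slack at $m$. Thus $m \pm tz \in \M$ for small $t$, and $m$ is not extreme.

(c) Let $v$ minimize the function in (a) over all orthants. Changing the sign
of $v_j$ changes its value by $2G_{jj}v_j^2 - 2\lambda_j$, which must be
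non-negative. Therefore $(Gv)_j^2 = \lambda_j^2/v_j^2 \leq \lambda_jG_{jj}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:coverage}}

Assumption A is in force in this subsection. The norm $\|x\|_\star$ is
increasing in each $|x_j|$, and
$\|x\|_\infty \leq \|x\|_\star \leq \min(\|x\|,\sqrt{\ell_p}\|x\|_\infty)$.
Splitting the sum at $l = \sqrt{k}$ shows that
\begin{equation} \label{eq:logsum}
\sum_{l \leq k} \ell_l^{-a} \leq Ck\ell_k^{-a} \qquad \text{for } a = 1,2 .
\end{equation}
The case $a = 1$ gives
\begin{equation} \label{eq:equiv}
\max_k \sqrt{\ell_k}\,x_{(k)} \leq \|x\|_\star \leq
C\max_k \sqrt{\ell_k}\,x_{(k)} .
\end{equation}
If $\|x\|_\star \leq a$ and $s \geq 2a^2$, it follows that
\begin{equation} \label{eq:expsum}
\sum_j \exp(-s/x_j^2) \leq \sum_{k \geq 1} (ek)^{-s/a^2} \leq 2\exp(-s/a^2).
\end{equation}
By the union bound, centered normal variables $\xi_j$ with variances at most
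$K$ and arbitrary dependence therefore satisfy
\begin{equation} \label{eq:max}
\P\big(\max_j |x_j\xi_j| > t\big) \leq C\exp(-ct^2/\|x\|_\star^2)
\qquad \text{for all } t > 0 .
\end{equation}

\begin{lemma} \label{lem:size}
We have $\omega \geq \sqrt{\lambda\ell_p}/K$, and $\|Gm\|_\star \leq 2K\omega$
for all $m \in \M$.
\end{lemma}

\begin{proof}
A corner $v$ satisfies $K\|v\|^2 \geq v'Gv \geq p\lambda/K$. The first claim
follows by taking $k = p$ in the definition of the norm.

By convexity, it suffices to prove the second claim for a corner $v$. Let
$g = Gv$ and fix an index set $S$. Put $d_l = 0$ for $l \in S$ and
$d_l = g_l/v_l > 0$ for $l \notin S$. Define $z = (G + \diag(d_l))^{-1}g_S$ and
$m = v - z$. For $l \in S$ we have $(Gm)_l = 0$. For $l \notin S$ we have
$(Gm)_l = d_l(v_l + z_l)$, so that
$q_l(m) = d_l(v_l^2 - z_l^2) \leq \lambda_l$. Hence $m \in \M$. Moreover,
$$
\|g_S\|^2 \leq \|Gz\|^2 \leq Kz'Gz \leq Kz'g_S \leq K\|z_S\|\,\|g_S\| .
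$$
Thus $\|g_S\| \leq K(\|v_S\| + \|m_S\|) \leq 2K\omega(|S|/\ell_{|S|})^{1/2}$,
as required.
\end{proof}

Let $b$ have non-zero components. We call a pair $(\tilde m,\tilde g)$
\emph{admissible for $b$} if \eqref{eq:KKT} holds with $t = b + \tilde m$ and
$g = \tilde g$. It is not required that $\tilde g = G\tilde m$.

\begin{lemma} \label{lem:stable}
Let $b$ and $b+z$ have non-zero components.
\begin{enumerate}
\item If $(\tilde m,\tilde g)$ is admissible for $b$, then
$\|h(b) - \tilde m\| \leq K\|\tilde g - G\tilde m\|$.
\item Let $g = Gh(b)$, and suppose that $|g_lz_l| \leq \lambda_l/2$ whenever
$T_l(b) \neq 0$. Then
$$
\|h(b+z) - h(b)\| \leq C\|z\| +
\frac{C}{\lambda}\Big(\sum_l g_l^4z_l^2\Big)^{1/2}.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $m = h(b)$. The vectors $-Gm$ and $-\tilde g$ are subgradients of
$t \mapsto \sum_j \lambda_j|t_j|/|b_j|$ at $b+m$ and $b+\tilde m$. Monotonicity
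of the subdifferential gives $(m - \tilde m)'(Gm - \tilde g) \leq 0$. Hence
$\|m - \tilde m\|_G^2 \leq (m - \tilde m)'(\tilde g - G\tilde m)$, and the
claim follows.

(b) Put $\tilde m = h(b) - z$, so that $b + z + \tilde m = T(b)$, and let
$w_l = \lambda_l/|b_l + z_l|$. If $T_l(b) \neq 0$, set
$\tilde g_l = \sgn(g_l)w_l$. Here $|b_l| = \lambda_l/|g_l| \geq 2|z_l|$, so
that
$$
|\tilde g_l - g_l| \leq \frac{\lambda_l|z_l|}{|b_l|\,|b_l+z_l|}
\leq \frac{2g_l^2|z_l|}{\lambda_l}.
$$
If $T_l(b) = 0$, set $\tilde g_l = \sgn(g_l)\min(|g_l|,w_l)$. Since
$|g_lb_l| \leq \lambda_l$, we have
$w_l \geq |g_l|/(1 + |g_lz_l|/\lambda_l) \geq |g_l| - g_l^2|z_l|/\lambda_l$, so
that $|\tilde g_l - g_l| \leq g_l^2|z_l|/\lambda_l$. The pair
$(\tilde m,\tilde g)$ is admissible for $b+z$, and
$\tilde g - G\tilde m = \tilde g - g + Gz$. Now apply (a).
\end{proof}

The next lemma shows that a bound like \eqref{eq:max} remains true when $x$ is
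replaced by the bias, although the bias depends on the noise. Let
$f_j(b) = |h_j(b)| + |(Gh(b))_j|$.

\begin{lemma} \label{lem:resample}
Let either $\xi_j = W_j$ for all $j$, or $\xi_j = Z_j/\sqrt{G^{jj}}$ for all
$j$. For all $\beta \in \R^p$ and $0 < \delta \leq 1$,
$$
\P\big(\max_j f_j(\beta+Z)|\xi_j| > \delta\lambda\big) \leq
C\exp(-c\delta^2/\tau^2).
$$
\end{lemma}

\begin{proof}
Each $\xi_j$ is standard normal. The vector $a_j = \E(\xi_jZ)$ equals $e_j$ in
the first case and $G^{-1}e_j/\sqrt{G^{jj}}$ in the second, and $Z - \xi_ja_j$
is independent of $\xi_j$. The matrix $(a_{jl})$ with rows $a_j'$ has norm at
most $K$. Hence all row and column sums of $(a_{jl}^2)$ are at most $K^2$.

We begin with a deterministic estimate. For $b$ with non-zero components, let
$g = Gh(b)$ and
$$
\gamma_j = \Big(\sum_l a_{jl}^2g_l^4\Big)^{1/4}, \qquad
r_j(b) = f_j(b) + \gamma_j + \sqrt\lambda .
$$
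The sum of any $k$ of the $\gamma_j^4$ has the form $\sum_l w_lg_l^4$ with
$0 \leq w_l \leq K^2$ and $\sum_l w_l \leq K^2k$. By Lemma~\ref{lem:size},
\eqref{eq:logsum} and \eqref{eq:equiv},
$$
k\gamma_{(k)}^4 \leq K^2\sum_{l \leq k} g_{(l)}^4 \leq Ck\omega^4/\ell_k^2 .
$$
Using \eqref{eq:equiv} and Lemma~\ref{lem:size} again, we get
\begin{equation} \label{eq:r}
\|r(b)\|_\star \leq C\omega .
\end{equation}
Next, $|g_la_{jl}|^4 \leq K^2\gamma_j^4$, so that
$|g_la_{jl}| \leq \sqrt{K}r_j(b)$ for all $l$. If $c_1 \in (0,1]$ is small
enough, Lemma~\ref{lem:stable}(b) thus applies to $z = ta_j$ whenever
$|t| \leq c_1\lambda/r_j(b)$ and $b + ta_j$ has non-zero components. After
decreasing $c_1$ if necessary, it gives
\begin{equation} \label{eq:double}
f_j(b + ta_j) \leq f_j(b) + C|t|\Big(1 + \frac{\gamma_j^2}{\lambda}\Big)
\leq r_j(b) + \frac{C|t|\,r_j(b)^2}{\lambda} \leq 2r_j(b).
\end{equation}

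Now let $b = \beta + Z$, let $N$ be standard normal and independent of $Z$, and
put $b^j = b + (N - \xi_j)a_j$. The pair $(b^j,N)$ has the same distribution as
$(b,\xi_j)$ and is independent of $\xi_j$. Almost surely, $b$ and $b^j$ have
non-zero components. Let $t_j = c_1\delta\lambda/(2r_j(b))$. We may assume that
$\delta/\tau$ exceeds a large constant, since otherwise the claim holds by
enlarging $C$. Then $t_j \geq 1$ for all $j$, by \eqref{eq:r}. If
$|\xi_j| \leq 1$ and $|N| \leq t_j$, we have
$|N - \xi_j| \leq c_1\lambda/r_j(b)$, and \eqref{eq:double} yields
$f_j(b^j)|N| \leq 2r_j(b)t_j \leq \delta\lambda$. As
$\P(|\xi_j| \leq 1) > 1/2$, we conclude that
$$
\P\big(f_j(b)|\xi_j| > \delta\lambda\big) \leq
2\,\P\big(|\xi_j| \leq 1,\ f_j(b^j)|N| > \delta\lambda\big) \leq
2\,\P(|N| > t_j) \leq 4\,\E\exp(-t_j^2/2).
$$
All $t_j$ are evaluated at the same point $b$. We may therefore sum over $j$
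inside the expectation and apply \eqref{eq:expsum} and \eqref{eq:r}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
For every $m$,
\begin{equation} \label{eq:expand}
|q_j(m \pm Z) - q_j(m)| \leq |m_jW_j| + |(Gm)_jZ_j| + |Z_jW_j| .
\end{equation}
Let $\delta' = \delta/(3K)$, so that $3\delta'\lambda \leq \delta\lambda_j$. If
$|Z_jW_j| > \delta'\lambda$, then
$\sqrt\lambda\max(|Z_j|,|W_j|) > \delta'\lambda$. By \eqref{eq:max} with all
$x_j = \sqrt\lambda$ and Lemma~\ref{lem:size}, this happens for some $j$ with
probability at most $C\exp(-c\delta^2/\tau^2)$.

For (a), take $m = h(\beta+Z) \in \M$. By Lemma~\ref{lem:resample}, applied
with $\delta'/\sqrt{K}$, the first two terms in \eqref{eq:expand} are also at
most $\delta'\lambda$ for all $j$, except with probability
$C\exp(-c\delta^2/\tau^2)$. Outside these events,
$u = m + Z \in \M_{1+\delta}$.

For (b), we use the event that the estimator vanishes, as in \cite{Poetscher09}
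and in the proof of Theorem~10 of \cite{AS}. Let
$m = \sqrt{1-\delta}\,v \notin \C$ and $\beta = -m$. By \eqref{eq:max} and
Lemma~\ref{lem:size}, the right-hand side of \eqref{eq:expand} is at most
$\delta\lambda_j$ for all $j$, except with probability
$C\exp(-c\delta^2/\tau^2)$. In that case $|q_j(\beta+Z)| \leq \lambda_j$ for
all $j$, so that $\betaAL = 0$ by \eqref{eq:basic} and $u = m \notin \C$. The
statement about convex sets follows from Proposition~\ref{prop:corners}(b).
\end{proof}

For the remaining parts, we bound the minimal coverage by an average over a
Gaussian prior. Let $U$ and $\tilde U$ be independent $N(0,G^{-1}/2)$ vectors
and let $\theta \in \R^p$. Then $Z = U + \tilde U$ has the distribution of the
LS error and is independent of $\beta = \theta + U - \tilde U$. Since
$\beta + Z = \theta + 2U$, we obtain
\begin{equation} \label{eq:prior}
\pi(\C) \leq \P(F + \tilde U \in \C), \qquad
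\text{where } F = h(\theta + 2U) + U .
\end{equation}
Here $\tilde U$ is independent of $F$. The next lemma will be used to push
$F + \tilde U$ out of $\M_d$.

\begin{lemma} \label{lem:exit}
Let $c_0 = (32K)^{-1/2}$ and $A \geq 0$. There are numbers $\kappa_k > 0$,
depending only on $k$, $A$ and $K$, with $\kappa_k \to 1$ as $k \to \infty$ and
with the following property. For every index set $J$ with $|J| \geq k/2$ and
all signs $s_j \in \{-1,1\}$,
$$
\P\Big(\min\{s_j\tilde U_j,\ s_j(G\tilde U)_j\} \geq A + c_0\sqrt{\ell_k}
\;\text{ for some } j \in J\Big) \geq \kappa_k .
$$
In particular, $\inf_k \kappa_k > 0$.
\end{lemma}

\begin{proof}
After changing the signs of some regressors, we may assume $s_j = 1$. Let
$a = (2K)^{-1/2} = 4c_0$. Since $G^{-1}/2 - a^2I$ is positive semidefinite, we
can write $\tilde U = aN + Y$, where $N \sim N(0,I)$ and $Y$ is an independent
centered normal vector. The variances of $Y_j$ and $(GY)_j$ are at most $K$,
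and
$$
\tilde U_j = aN_j + Y_j, \qquad
(G\tilde U)_j = aN_j + a\sum_{l \neq j}G_{jl}N_l + (GY)_j .
$$
Let $k$ be large, put $t = (\log|J|)^{1/2}$, and let $E_j$ be the event that
$j$ is the first index in $J$ with $N_j > t$. With $\Phi$ and $\varphi$ the
standard normal cdf and density, the union of these disjoint events has
probability $1 - \Phi(t)^{|J|}$, which tends to one as $|J| \to \infty$. Given
$E_j$, the variables $N_l$ with $l \neq j$ are independent with variances at
most one. At most $|J|$ of them have a non-zero mean, and its absolute value is
$\varphi(t)/\Phi(t) \leq |J|^{-1/2}$. The conditional second moment of
$\sum_{l \neq j}G_{jl}N_l$ is thus at most $2\sum_l G_{jl}^2 \leq 2K^2$. By
Chebyshev's inequality, $\tilde U_j$ and $(G\tilde U)_j$ both exceed $at/2$
with conditional probability at least $1 - C/t^2$. For large $k$ we have
$at/2 \geq A + c_0\sqrt{\ell_k}$, which proves the claim for these $k$.

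For the finitely many other $k$, fix one $j \in J$. The variables $\tilde U_j$
and $(G\tilde U)_j$ have covariance $1/2$ and variances at least $1/2$. By
Slepian's inequality, the probability in question is at least
$\Phi(-\sqrt2(A + c_0\sqrt{\ell_k}))^2 > 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) and (d)]
\emph{Step 1: a bound in terms of the dimension.} Let $v$ be the corner from
Proposition~\ref{prop:corners}(c), and let $g = Gv$ and
$s_j = \sgn(v_j) = \sgn(g_j)$. Take $\theta = -v$ in \eqref{eq:prior}. We have
$T(\theta) = 0$, $h(\theta) = v$ and $g_j^2 \leq \lambda$, so that
Lemma~\ref{lem:stable}(b) gives $\|F - v\| \leq C\|U\|$ almost surely. Since
$2U'GU \sim \chi_p^2$, the event $\{\|U\|^2 \leq Kp\}$ has probability at least
$1/2$, and its probability tends to one as $p \to \infty$. On this event,
$\|F - v\|^2 + \|GF - g\|^2 \leq Cp$. For a suitable constant $A$, at least
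$p/2$ indices then satisfy both $|F_j - v_j| \leq A$ and
$|(GF)_j - g_j| \leq A$.

Apply Lemma~\ref{lem:exit} to these indices, conditionally on $U$. With
conditional probability at least $\kappa_p$, one of them satisfies
$$
q_j(F + \tilde U) \geq (|v_j| + c_0\sqrt{\ell_p})(|g_j| + c_0\sqrt{\ell_p})
> \lambda_j + 2c_0\sqrt{\lambda_j\ell_p},
$$
where we used $|v_jg_j| = \lambda_j$. Consequently,
\begin{equation} \label{eq:bulk}
\pi(\M_d) \leq 1 - \kappa_p\,\P(\|U\|^2 \leq Kp) \leq 1 - c
\qquad \text{for } d \leq 1 + 2c_0\sqrt{\ell_p/\lambda}.
\end{equation}
The first inequality proves (d).

\smallskip

\emph{Step 2: choice of a tip.} Now let $v$ be a corner with
$\|v\|_\star = \omega$, and let $s_j = \sgn(v_j)$. By \eqref{eq:equiv}, there
are a constant $c_2 \in (0,1]$ and a set $S$ of size $k \geq 1$ such that
$|v_j| \geq c_2\omega/\sqrt{\ell_k}$ for $j \in S$. By \eqref{eq:max},
Lemma~\ref{lem:size} and Markov's inequality, we can choose $C_1 \geq 1$ so
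that the event $E$ on which
\begin{gather*}
\max_l \big(|v_l(GU)_l| + |(Gv)_lU_l|\big) \leq C_1\omega, \qquad
\max_l |q_l(U)| \leq C_1\ell_p, \\
\max_{j \in S}|U_j| \leq C_1\sqrt{\ell_k}, \qquad
\|(GU)_S\| \leq C_1\sqrt{k}
\end{gather*}
has probability at least $1/2$. Define
$$
B = 6KC_1, \qquad C_2 = 2K\Big(\frac{B}{c_2} + C_1\Big), \qquad
c_3 = \frac{c_0c_2}{12}, \qquad c_4 = \frac{c_2c_3}{2(C_1 + C_2)},
$$
and put
$$
t = \frac{1}{1 + B\tau}, \qquad \eta = t\tau, \qquad x = tv .
$$
Then $1 - t = B\eta$, $t\omega = \eta\lambda$ and
$\min(\tau,1)/(1+B) \leq \eta \leq 1/6$. If $\ell_p \geq c_4\eta^2\lambda$,
part (c) follows from \eqref{eq:bulk}. We may thus assume
$\ell_p < c_4\eta^2\lambda$. For $j \in S$, we then have
\begin{equation} \label{eq:tip}
|x_j| \geq \frac{c_2\eta\lambda}{\sqrt{\ell_k}} \qquad \text{and} \qquad
c_3\eta|x_j| > 2(C_1 + C_2)\sqrt{\ell_k}.
\end{equation}

\smallskip

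\emph{Step 3: location of $F$.} Take $\theta = -x - c_3\eta\,x_S$ in
\eqref{eq:prior} and work on $E$. Let $b = \theta + 2U$ and
$\tilde m = x - 2U$, so that $b + \tilde m = -c_3\eta\,x_S$. For every $l$,
$$
|q_l(\tilde m)| \leq t^2\lambda_l + 2C_1t\omega + 4C_1\ell_p \leq
t\lambda_l + 6C_1\eta\lambda \leq (t + B\eta)\lambda_l = \lambda_l .
$$
Set $\tilde g_l = (G\tilde m)_l$ for $l \notin S$ and
$\tilde g_j = s_j\lambda_j/|b_j|$ for $j \in S$. As $b_l = -\tilde m_l$ for
$l \notin S$, the pair $(\tilde m,\tilde g)$ is admissible for $b$.

Let $j \in S$. By \eqref{eq:tip} we have $2|U_j| \leq c_3\eta|x_j|$, and hence
$|x_j| \leq |b_j| \leq (1 + 2c_3\eta)|x_j|$. It follows that
\begin{equation} \label{eq:gtilde}
(1 - 2c_3\eta)\frac{\lambda_j}{|x_j|} \leq s_j\tilde g_j \leq
\frac{\lambda_j}{|x_j|}.
\end{equation}
Also $s_j(Gx)_j = t^2\lambda_j/|x_j|$, with $1 - 2B\eta \leq t^2 \leq 1$.
Therefore
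$|\tilde g_j - (Gx)_j| \leq 2B\eta\lambda/|x_j| \leq 2B\sqrt{\ell_k}/c_2$.
Since $\tilde g - G\tilde m = (\tilde g - Gx + 2GU)_S$,
Lemma~\ref{lem:stable}(a) gives $\|h(b) - \tilde m\| \leq C_2\sqrt{k\ell_k}$.
Consider
$$
J = \big\{j \in S : |h_j(b) - \tilde m_j| \leq 2C_2\sqrt{\ell_k}
\text{ and } |(GU)_j| \leq 2C_1\big\}.
$$
Each of the two conditions fails for at most $k/4$ indices in $S$, so that
$|J| \geq k/2$. For $j \in J$, \eqref{eq:tip} shows that
$T_j(b) = -c_3\eta x_j + h_j(b) - \tilde m_j$ has sign $-s_j$. By
\eqref{eq:KKT}, this forces $(Gh(b))_j = \tilde g_j$. Using \eqref{eq:tip},
\eqref{eq:gtilde} and $F - x = h(b) - \tilde m - U$, we obtain for $j \in J$
$$
s_jF_j \geq (1 - 2c_3\eta)|x_j|, \qquad
s_j(GF)_j \geq (1 - 2c_3\eta)\frac{\lambda_j}{|x_j|} - 2C_1 .
$$

\smallskip

\emph{Step 4: conclusion.} Apply Lemma~\ref{lem:exit} with $A = 2C_1$,
conditionally on $U$. On $E$, with conditional probability at least $\kappa_k$,
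some $j \in J$ satisfies
\begin{align*}
q_j(F + \tilde U) & \geq (1 - 2c_3\eta)|x_j|
\Big((1 - 2c_3\eta)\frac{\lambda_j}{|x_j|} + c_0\sqrt{\ell_k}\Big) \\
& \geq (1 - 4c_3\eta)\lambda_j + \tfrac12 c_0c_2\eta\lambda
\;\geq\; (1 + 2c_3\eta)\lambda_j .
\end{align*}
By \eqref{eq:prior}, $\pi(\M_{1 + c_3\eta}) \leq 1 - \frac12\inf_k\kappa_k$.
Since $\eta \geq \min(\tau,1)/(1+B)$, this proves (c).
\end{proof}

\subsection{Proofs for Section~\ref{sec:thresholds}}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
We have $\Lambda = \omega^2/\lambda$, so the lower bound in (a) is part of
Lemma~\ref{lem:size}. Let $m \in \M$ and $z = (G - I)m$. Then
$m_j^2 = q_j(m) - m_jz_j \leq \lambda + |m_jz_j|$, which implies
$|m_j| \leq \sqrt\lambda + |z_j|$. Since $\|m\|^2 \leq Kp\lambda$, we get
$$
\|m\|_\star \leq \sqrt{\lambda\ell_p} + \|z\| \leq
\sqrt{\lambda\ell_p} + \|G - I\|\sqrt{Kp\lambda},
$$
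which completes (a). In (b), $\|z\|_\infty \leq r\|m\|_\infty$. Hence
$\|m\|_\infty \leq \sqrt\lambda/(1-r)$, and the claim follows.

For (c), suppose that $|G_{jl}| \geq r$ for $l \in S$, where $j \notin S$ and
$|S| = k$. Apply Proposition~\ref{prop:corners}(a) to the regressors in $S$ and
pad the resulting corner with zeros. This gives $m \in \M$, supported on $S$,
with $q_l(m) = \lambda_l$ and $\sgn(m_l) = \sgn(G_{jl})$ for $l \in S$. As
$\|Gm\|^2 \leq Km'Gm \leq Kk\lambda$, at least $k/2$ indices $l \in S$ satisfy
$|(Gm)_l| \leq \sqrt{2K\lambda}$, and hence $|m_l| \geq c\sqrt\lambda$. Thus
\begin{equation} \label{eq:row}
(Gm)_j = \sum_{l \in S}|G_{jl}m_l| \geq ckr\sqrt\lambda,
\end{equation}
and Lemma~\ref{lem:size} gives $\omega \geq ckr\sqrt\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
In this proof, constants may depend on $\gamma$ and on the bound for
$\lambda^*/\min_j\lambda_j$. Recall that $G$ is the normalized version of
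$X'X$.

We first collect some facts about the design. By Theorem~II.13 of \cite{DS01},
all singular values of $X$ lie within $\sqrt{p} + t$ of $\sqrt{n}$, except with
probability $2e^{-t^2/2}$. Take $t = n^{1/4}$ and use the Borel--Cantelli
lemma. Almost surely for all large $n$, the eigenvalues and the diagonal
entries of $X'X/n$ lie in $[(1-\zeta)^2,(1+\zeta)^2]$, where
$\zeta = \sqrt{p/n} + n^{-1/4}$ is bounded away from one. Hence Assumption A
holds, and
\begin{equation} \label{eq:spectral}
p\|G - I\|^2 \leq Cp\zeta^2 \leq C(1 + p^2/n).
\end{equation}

Now consider those $n$ for which $p \geq \sqrt{n}$. Given the first column of
$X$, the entries $G_{12},\dots,G_{1p}$ are independent, and each is distributed
as a coordinate of a uniform unit vector in $\R^n$. Each has absolute value at
least $c/\sqrt{n}$ with probability at least $3/4$. By Hoeffding's inequality,
\begin{equation} \label{eq:dense}
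|G_{1l}| \geq c/\sqrt{n} \quad \text{for at least } (p-1)/2
\text{ indices } l \geq 2,
\end{equation}
except with probability $e^{-(p-1)/8}$.

Let $r = ((G^{-1})_{1l})_{l \geq 2}$. The corresponding part of $(X'X)^{-1}$ is
spherically symmetric, because the law of $X$ is invariant under right
multiplication by $\diag(1,O)$ for orthogonal $O$. Its entries differ from
those of $r$ by a common factor and by individual factors between $c$ and $C$.
A standard normal vector in $\R^{p-1}$ has $l_1$-norm at least $cp$ and
Euclidean norm at most $2\sqrt{p}$, except with probability $Ce^{-cp}$. This
gives the first of the inequalities
\begin{equation} \label{eq:inverse}
\|r\|_1 \geq c\sqrt{p}\,\|r\|, \qquad \|r\| \geq c\sqrt{p/n}.
\end{equation}
For the second, let $G_-$ be $G$ without its first row and column. Then
$G_-r = -G^{11}(G_{1l})_{l \geq 2}$, and we use $\|G_-\| \leq K$,
$G^{11} \geq 1$ and \eqref{eq:dense}. The exceptional probabilities are
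summable over the $n$ with $p \geq \sqrt{n}$. We fix a sequence of designs for
which all these statements hold eventually.

\smallskip

(a) Proposition~\ref{prop:threshold}, \eqref{eq:spectral} and \eqref{eq:dense}
show that $\Lambda$ lies between two constant multiples of $\ell_p + p^2/n$.
For $p < \sqrt{n}$, the lower bound $c\,\ell_p$ suffices for this. Now apply
Corollary~\ref{cor:law}.

\smallskip

(b) By passing to subsequences, we may assume that $\lambda = o(\ell_p)$ or
$\lambda = o(p^2/n)$. In the first case, Theorem~\ref{thm:main}(d) applies with
$d_n \to \infty$. In the second case, $p \geq \sqrt{n}$ eventually, and we can
choose $a = a_n$ such that
$$
a \to \infty, \qquad a^2/\lambda \to 0, \qquad
ap/(\lambda\sqrt{n}) \to \infty .
$$
Let $g_1 = 0$, $g_l = a\sgn(r_l)$ for $l \geq 2$, and $x = G^{-1}g$. Then
$\|x\| \leq Ka\sqrt{p}$. By \eqref{eq:inverse}, we have
$x_1 = a\|r\|_1 \geq ca\sqrt{p}\,\|r\|$ and $x_1/\lambda \to \infty$.

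Take $\beta_1 = \lambda^2$ and $\beta_l = -x_l$ for $l \geq 2$. With
$b = \beta + Z$ and $\tilde m = x - Z$, we have
$b + \tilde m = (\lambda^2 + x_1)e_1$. The choice
$\tilde g_1 = -\lambda_1/|b_1|$ and
$\tilde g_l = \sgn(g_l)\min(a,\lambda_l/|b_l|)$ for $l \geq 2$ makes
$(\tilde m,\tilde g)$ admissible for $b$. Here $\tilde g_1 = o_p(1)$ and
$|\tilde g_l - g_l| \leq a^2|b_l|/\lambda_l$ for $l \geq 2$. Since
$\|Z\| = O_p(\sqrt{p})$, Lemma~\ref{lem:stable}(a) yields
$$
\|h(b) - x\| = O_p\big(\sqrt{p} + a^3\sqrt{p}/\lambda\big) = o_p(a\sqrt{p}).
$$
Let $\Delta = G(h(b) - x)$. By \eqref{eq:KKT},
$\Delta_1 = (Gh(b))_1 = o_p(1)$. Consequently,
$$
h_1(b) - x_1 = G^{11}\Delta_1 + \sum_{l \geq 2} r_l\Delta_l
= o_p(1) + o_p(a\sqrt{p}\,\|r\|) = o_p(x_1).
$$
We conclude that $q_1(u) = x_1(1 + o_p(1))(W_1 + o_p(1))$. As $W_1$ is standard
normal and $x_1/\lambda \to \infty$, we get
$\P_\beta(q_1(u) > d\lambda_1) \to 1/2$ for every $d$.

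\smallskip

(c) Let $\mu = \max_{m \in \M}|(Gm)_1|$. By \eqref{eq:row} and
\eqref{eq:dense}, $\mu \geq cp\sqrt{\lambda/n}$, so that
$\mu/\lambda \to \infty$. Define
$\C_n = \{z : |(Gz)_1| \leq \sqrt{\lambda\mu}\}$. For fixed $d$, we eventually
have $\sqrt{\lambda\mu} < \sqrt{d}\,\mu$, and hence
$\M_d \not\subseteq \C_n$. On the other hand, \eqref{eq:KKT} gives
$|(Gu)_1| \leq \lambda/|\beta_1 + Z_1| + |W_1|$. The density of $Z_1$ is
bounded by one, so this is $O_p(\lambda)$ uniformly in $\beta$. Therefore
$\pi(\C_n) \to 1$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:general}}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Since $\sqrt{\lambda_j}e_j \in \M$, we have
$\rho_j \geq (1 + \sqrt{G^{jj}})/\sqrt{\lambda_j}$, and thus
\begin{equation} \label{eq:rho}
\sqrt{G^{jj}} \leq \rho_j^2\lambda_j/4 .
\end{equation}

(a) Let $t_j = \delta/(2\rho_j)$, and suppose that
$|Z_j| \leq t_j\sqrt{G^{jj}}$ and $|W_j| \leq t_j$ for all $j$. For every
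$m \in \M$, the right-hand side of \eqref{eq:expand} is then at most
$t_j\rho_j\lambda_j + t_j^2\sqrt{G^{jj}} \leq \delta\lambda_j$. As in the proof
of Theorem~\ref{thm:main}(a) and (b), this implies $u \in \M_{1+\delta}$ for
every $\beta$, and $u \notin \C$ for $\beta = -\sqrt{1-\delta}\,v$. The
variables $Z_j/\sqrt{G^{jj}}$ and $W_j$ have mean zero and variance one. The
two bounds now follow from Chebyshev's inequality and from the Gaussian tail
bound.

\smallskip

(b) Sufficiency follows from (a). For necessity, cover the Euclidean ball of
radius 8 by finitely many open balls of radius $1/4$. The Portmanteau Theorem
then gives a number $\kappa > 0$, depending only on $p$, such that for all
large $n$
$$
\P(\|Z - z\|_G \leq 1/2) \geq \kappa \qquad \text{whenever } \|z\|_G \leq 8 .
$$
Put $t = 1/(1+\rho)$ and $\eta = 1 - t = t\rho$. We show that
$\pi(\M_{1+\eta}) \leq 1 - \kappa$ for these $n$, which rules out the 0--1 law
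unless $\rho \to 0$. We use the inequalities $|x_l| \leq \sqrt{G^{ll}}\|x\|_G$
and $|(Gx)_l| \leq \|x\|_G$, and the vectors
$$
z^j = 4\big(e_j + G^{-1}e_j/\sqrt{G^{jj}}\big), \qquad \text{for which} \quad
\|z^j\|_G \leq 8, \quad z^j_j \geq 4\sqrt{G^{jj}}, \quad (Gz^j)_j \geq 4 .
$$

Suppose first that $\sqrt{G^{jj}} > \lambda_j$ for some $j$, and take
$\beta = -z^j$. By \eqref{eq:KKT}, $T(b)'G(T(b) - b) \leq 0$, so that
$\|T(b)\|_G \leq \|b\|_G$ for all $b$. On the event $\|Z - z^j\|_G \leq 1/2$,
we thus have $\|u - z^j\|_G = \|\betaAL\|_G \leq 1/2$. Hence
$q_j(u) \geq (7/2)^2\sqrt{G^{jj}} > (1+\eta)\lambda_j$.

Otherwise, \eqref{eq:rho} gives
$\sqrt{G^{ll}}/\lambda_l \leq \min(1,\rho^2/4) \leq 2\eta$ for all $l$. By
Proposition~\ref{prop:corners}(b), $\rho$ is attained at some index $j$ and
some corner $v$, and by symmetry we may assume $v_j > 0$. Take
$\beta = -tv - z^j$. On the event $\|Z - z^j\|_G \leq 1/2$, we have for all $l$
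$$
|q_l(\beta + Z)| \leq t^2\lambda_l + \tfrac12 t\rho\lambda_l +
\tfrac14\sqrt{G^{ll}} \leq (t + \eta)\lambda_l = \lambda_l .
$$
Thus $\betaAL = 0$ and $u = tv + z^j$. Since $v_j$ and $(Gv)_j$ are positive,
$$
q_j(u) \geq t^2\lambda_j + 4t\big(v_j + (Gv)_j\sqrt{G^{jj}}\big)
= (t^2 + 4\eta)\lambda_j \geq (1 + 2\eta)\lambda_j .
$$
In both cases, $u \notin \M_{1+\eta}$ with probability at least $\kappa$.
\end{proof}

\end{document}
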